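# A Cramér–Rao bound for polynomial time in logistic regression with peer-group effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic regression with peer-group effects, the binary choices of $n$ individuals form one sample from a higher-order Ising model. Daskalakis, Dikkala and Panageas showed that maximum pseudolikelihood estimates the parameters at rate $n^{-1/2}$ in polynomial time. We determine the best constant in this rate that polynomial time allows. It is given by an explicit matrix $\mathcal J$, the part of the Fisher information that Glauber dynamics refreshes in a bounded number of sweeps. Under regularity conditions that require neither high temperature nor rapid mixing, a reweighted pseudolikelihood has asymptotic covariance arbitrarily close to $\mathcal J^{-1}$. Conversely, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time estimator does better, in the local minimax sense, around *any* such network. The inefficiency of pseudolikelihood therefore splits exactly into a part that can be repaired and a part that cannot. Both can be arbitrarily large.

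## 1 Introduction

A town is divided into clubs, and each club ends up mostly red or mostly blue. Do you learn more about people's motives from which way each club went, or from who dissented? The likelihood uses both kinds of evidence. The pseudolikelihood uses only the second, because conditioning on everyone else fixes the majority of your club. How much of the evidence can an efficient algorithm use?

We study this in the model of Daskalakis, Dikkala and Panageas [DDP20]. Node $i$ has covariates $x_i\in\mathbb R^d$, a known function $f(y)=\sum_e w_e\prod_{i\in e}y_i$ describes the peer groups, and we observe one $y\in\{\pm1\}^n$ drawn from

$$\mu_\vartheta(y)\propto e^{\vartheta^\top S(y)},\qquad \vartheta=(\theta,\beta),\qquad S(y)=\Big(\sum_i x_iy_i,\ f(y)\Big).\tag{1}$$

One motivation in [DDP20] is groups that dislike fragile majorities, like our clubs. They prove that the Maximum Pseudo-Likelihood Estimator (MPLE) has error $O(n^{-1/2})$ for fixed $d$. We ask for the smallest asymptotic covariance achievable in polynomial time.

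Let $y^T$ be obtained by running Glauber dynamics from $y$ for time $T$, with every node resampled at rate one. Define

$$\mathcal I=\lim_{n\to\infty}\lim_{T\to\infty}\frac{\operatorname{Cov}\big(S(y^T)-S(y)\big)}{2n},\qquad \mathcal J=\lim_{T\to\infty}\lim_{n\to\infty}\frac{\operatorname{Cov}\big(S(y^T)-S(y)\big)}{2n}.$$

The matrix $\mathcal I$ is the Fisher information per node, so the Cramér–Rao bound is $\mathcal I^{-1}/n$. Exchanging the two limits gives the bound for polynomial time.

**Theorem 1.1 (Informal).** *Consider a sequence of networks with bounded weighted degrees that is regular at the true parameter (Assumptions 2.1–2.3), with $\beta\neq0$. There are polynomial-time estimators whose asymptotic covariance is arbitrarily close to $\mathcal J^{-1}/n$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time estimator improves on this over all small modifications of the network. These modifications add $o(n)$ nodes, preserve $\mathcal I$, and change $\mathcal J$ arbitrarily little.*

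**Discussion of Main Result.** The asymptotic covariance of the MPLE satisfies $\Sigma_{\rm PL}\succeq\mathcal J^{-1}\succeq\mathcal I^{-1}$. The theorem says that the first gap can always be closed and the second cannot. When pairs are mixed with groups of size $m$, the first gap can be a factor $(m+2)^2/8m$. For the clubs, the second gap is exponential in $\beta$, and the MPLE of $\theta$ is exactly optimal among efficient estimators (Section 3.3).

The lower bound has to range over nearby networks, because a circuit can store the normalizing constants of any single one. As in the classical local minimax theorem, the hard instances are tailored to the parameter under study. They also use higher-order interactions in general, even when the original network is pairwise. Their order is bounded if every original node has boundedly many neighbors. Otherwise they may contain large edges of rapidly decaying weight.

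**Techniques.** The MPLE weights the residual of node $i$ by the immediate effect of $y_i$ on $S$. We weight it by the cumulative effect over the next $T$ sweeps. The main analytic step is to approximate the evolved statistic by polynomials at any temperature.

For the lower bound, we add a few nodes that measure the slowly moving part of $S$. Because that part is slow, the original nodes barely feel the measurement. We then bias the reading through the number of satisfiable formulas in a table. An unbounded statistician can count them and correct for the bias. For an efficient one, the bias acts as a nuisance parameter that removes exactly $\mathcal I-\mathcal J$.

### 1.1 More Related Work

Single-sample rates for the MPLE go back to [Cha07, GM20, DDP19]. Higher-order models are treated in [DDP20, MSB20, MB26, MSW26]. Deb [Deb25], extending [CJ98], proves limit theorems for the MPLE at all temperatures. He also shows that it is efficient for a single parameter on dense, nearly regular graphs. We claim no novelty for the normality of the MPLE itself.

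Our estimator solves a time-invariance estimating equation in the sense of Baddeley [Bad00], and is a one-step form of contrastive divergence [Hin02]. Optimal weights for such equations are studied for point processes in [CGKW16]. With independent samples and mixing assumptions, [KHR23, GHG24] compare related methods with maximum likelihood.

Estimation is known to be hard when the algorithm sees only the sufficient statistics [BGS14, Mon15]. Our estimator sees the whole sample. Risteski and Vuong [RV26] embed cryptographic constructions in Ising models to show that generating new samples is hard. Ghandali [Gha26] studies Cramér–Rao bounds restricted to low-degree statistics in block models. Shah, Shah and Wornell [SSW23] ask whether computational and asymptotic efficiency are compatible for certain exponential families with independent samples. We know of no earlier work that identifies the optimal covariance over all polynomial-time estimators in Ising models.

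## 2 Preliminaries

Write a function on $\{\pm1\}^n$ as $F=\sum_e\hat F_ey_e$, where $y_e=\prod_{i\in e}y_i$. Its *order* is the largest $|e|$ that occurs. Let $\partial_iF$ be its partial derivative, and let $F^{(i)}$ be $F$ with $y_i$ flipped. Put

$$|F|_q=\sum_e(1+|e|)^q|\hat F_e|,\qquad [F]_1=\max_i\|\partial_iF\|_\infty,\qquad [F]_2=\max_j\sum_i\|\partial_i\partial_jF\|_\infty .$$

The product rule $\partial_j(FF')=F\,\partial_jF'+(\partial_jF)F'^{(j)}$ gives, for any functions $\delta_i$,

$$\Big[\sum_i\delta_i\,\partial_iF\Big]_1\le\Delta\,([F]_1+[F]_2),\qquad \Delta=\max_i\|\delta_i\|_\infty+\max_j\sum_i\|\partial_j\delta_i\|_\infty.\tag{2}$$

All objects are sequences indexed by $n$, and $p=d+1$ is fixed. We call $F$ **tame** if $\max_i|\partial_iF|_q=O(1)$ for every fixed $q$. For bounded order, this is the bounded degree condition of [DDP20]. We call $F$ **nearly tame** if for every $\varepsilon>0$ some tame $F'$ has $[F-F']_1\le\varepsilon$. Vectors are treated coordinatewise.

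A centered random vector $Y$ is **asymptotically Gaussian** if its covariance is bounded and $\log\mathbb Ee^{c^\top Y}=\frac12\operatorname{Var}(c^\top Y)+o(1)$ for every $c$. When proving a limit statement, we pass freely to subsequences along which covariances converge. Real inputs are given to $n$ bits, and we ignore the resulting exponentially small errors.

### 2.1 Ising Model and Glauber Dynamics

Unless marked otherwise, everything is evaluated at a fixed $\vartheta_0=(\theta_0,\beta_0)$ in the interior of a known ball. Put

$$h_i=\vartheta_0^\top\partial_iS,\qquad Z=(S-\mathbb ES)/\sqrt n .$$

The conditional mean of $y_i$ is $\tanh h_i$. Glauber dynamics has semigroup $P_t=e^{-t\mathcal L}$, where

$$\mathcal LF=\sum_i(y_i-\tanh h_i)\,\partial_iF .$$

We also write $\Gamma(F,F')=\sum_i\operatorname{sech}^2(h_i)\,\partial_iF\,(\partial_iF')^\top$. If each $b_i$ does not depend on $y_i$, conditioning on $y_{-i}$ gives

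$$\mathbb E\Big[F\sum_i(y_i-\tanh h_i)b_i\Big]=\mathbb E\sum_i\operatorname{sech}^2(h_i)\,b_i\,\partial_iF.\tag{3}$$

In particular, $\mathcal L$ is self-adjoint and positive semidefinite in $L^2(\mu)$.

### 2.2 Assumptions

A sequence of networks is **regular** if it satisfies the following.

**Assumption 2.1 (Bounded degree).** The covariates are bounded, and $f$ is tame and is given by a circuit of polynomial size. Edges of size one are allowed. For bounded order, the circuit may be replaced by the list of weights.

**Assumption 2.2 (Curvature).** The smallest eigenvalue of $H_n=\mathbb E\Gamma(S,S)/n$ is bounded away from zero. This is what the assumption on top-order weights provides in [DDP20].

**Assumption 2.3 (Fluctuations).** (a) Every tame $F$ has $\operatorname{Var}F=o(n^2)$. (b) $Z$ is asymptotically Gaussian, and its covariance converges to a matrix $\mathcal I$.

Part (a) is a law of large numbers. Part (b) is local asymptotic normality, the setting of the classical efficiency theory.

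### 2.3 Pseudo-Likelihood and the Two Informations

The log-pseudolikelihood $\sum_i\log\mu_\vartheta(y_i\mid y_{-i})$ has gradient $\mathcal LS$ and Hessian $-\Gamma(S,S)$ at $\vartheta_0$. Let $\rho_n$ be the matrix-valued spectral measure defined by $\mathbb E[(\phi(\mathcal L)Z)Z^\top]=\int\phi\,d\rho_n$. Then $H_n=\int\lambda\,d\rho_n$, and

$$\mathcal J_{n,T}:=\frac1{2n}\operatorname{Cov}\big(S(y^T)-S(y)\big)=\int(1-e^{-T\lambda})\,d\rho_n .$$

By (2) and (3), $\int\lambda^3d\rho_n=\mathbb E\Gamma(\mathcal LS,\mathcal LS)/n=O(1)$. With Assumption 2.2, this shows that $\mathcal J_{n,T}^{-1}$ is bounded for each $T>0$.

We say that $\mathcal J$ *exists* if $\mathcal J_T=\lim_n\mathcal J_{n,T}$ exists for every $T$, which always holds along a subsequence. In that case $\rho_n$ converges weakly, with two moments, to a measure $\rho$, and

$$\mathcal J=\lim_{T\to\infty}\mathcal J_T=\rho((0,\infty)),\qquad \mathcal I-\mathcal J=\rho(\{0\}).$$

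The MPLE has asymptotic covariance $\Sigma_{\rm PL}=H^{-1}(\int\lambda^2d\rho)H^{-1}$, where $H=\int\lambda\,d\rho$ (Proposition 3.3). Cauchy–Schwarz on $(0,\infty)$ gives $\Sigma_{\rm PL}\succeq\mathcal J^{-1}$.

### 2.4 Local Minimax Risk

Fix any matrix $W$ and the loss $\ell(z)=\min\{\|Wz\|^2,1\}$. The function $R(\Sigma)=\mathbb E\,\ell(N(0,\Sigma))$ is continuous and, by Anderson's lemma, monotone. For a sequence of networks $\mathcal M$, put

$$\operatorname{Risk}(\hat\vartheta,\mathcal M)=\sup_{\xi\in\mathbb R^p}\limsup_n\ \mathbb E_{\vartheta_0+\xi/\sqrt n}\ \ell\big(\sqrt n(\hat\vartheta-\vartheta_0)-\xi\big).$$

An estimator receives the network and the sample. It is **efficient** if it is computed by randomized circuits of size polynomial in its input.

An **$\varepsilon$-neighbor** of $\mathcal M$ is a regular sequence obtained by adding $o(n)$ nodes with zero covariates and replacing $f$ by $f+r$, such that

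$$\limsup_n\tilde{\mathbb E}\sum_{i\le n}(\partial_ir)^2\le\varepsilon,\qquad\tilde{\mathcal I}=\mathcal I,\qquad\sup_T\limsup_n\|\tilde{\mathcal J}_{n,T}-\mathcal J_{n,T}\|\le\varepsilon .$$

Tildes refer to the new sequence. The first condition bounds the total squared change in peer pressure over all original nodes.

Let $R_\Xi(\Sigma)$ be the minimax risk of estimating $\xi$ in a finite set $\Xi$ from one draw of $N(\xi,\Sigma)$. We use the following classical result.

**Lemma 2.1 (Hájek–Le Cam; see [vdV98, Chapters 8–9]).** *Suppose a sequence of experiments has log-likelihood ratios $\xi^\top Y_n-\frac12\xi^\top\mathcal K'\xi+o(1)$, where $Y_n\Rightarrow N(0,\mathcal K')$ under $\xi=0$ and $0\prec\mathcal K'\preceq\mathcal K$. Then the maximal risk over $\Xi$ of any randomized estimators has limit inferior at least $R_\Xi(\mathcal K^{-1})$. Moreover, $\sup_\Xi R_\Xi(\mathcal K^{-1})=R(\mathcal K^{-1})$.*

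The proof of the main result has two parts:

1. An estimator with asymptotic covariance at most $\mathcal J_{n,T}^{-1}$ on every regular sequence (I).
2. Neighbors on which efficient estimators face an experiment with information close to $\mathcal J$ (II).

## 3 The Polynomial-Time Bound: Achievability and Hardness

**Theorem 3.1 (Main, formal).** *Let $\mathcal M$ be regular, suppose that $\mathcal J$ exists, and let $\beta_0\ne0$. Then*

$$\lim_{\varepsilon\to0}\ \inf_{\hat\vartheta\text{ efficient}}\ \sup_{\varepsilon\text{-neighbors }\tilde{\mathcal M}}\operatorname{Risk}(\hat\vartheta,\tilde{\mathcal M})=\begin{cases}R(\mathcal J^{-1})&\text{if }\mathsf{NP}\not\subseteq\mathsf{P/poly},\\ R(\mathcal I^{-1})&\text{if }\mathsf{NP}\subseteq\mathsf{P/poly}.\end{cases}$$

*Over all estimators, the value is $R(\mathcal I^{-1})$. The value $R(\mathcal J^{-1})$ is approached unconditionally, as $T\to\infty$, by the polynomial-time algorithm of Appendix B.*

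### 3.1 Reweighted Pseudo-Likelihood (I)

Fix $T$ and define

$$u=\int_0^TP_tS\,dt,\qquad\text{so that}\qquad\mathcal Lu=S-P_TS,\qquad\mathbb E\Gamma(u,S)=n\mathcal J_{n,T}.$$

Let $\bar\vartheta$ be the MPLE rounded to the grid $n^{-1/2}\mathbb Z^p$, and let bars denote objects computed at $\bar\vartheta$. Our estimator is

$$\hat\vartheta_T=\bar\vartheta+\bar\Gamma(\bar u,S)^{-1}\bar{\mathcal L}\bar u .\tag{4}$$

For continuous $\varphi$, write $\mathcal L_\varphi v=\sum_i(y_i-\tanh h_i)\varphi(h_i)\partial_iv$. The next two lemmas are proved in Appendix A.

**Lemma 3.1 (Approximation).** *Let $\varepsilon>0$.*

*(a) For any deterministic bounded $\bar\vartheta$, we have $[\bar u]_1+[\bar u]_2=O(1)$ and $[\bar u-u]_1=O(\|\bar\vartheta-\vartheta_0\|)$.*

*(b) Some tame $v$ of bounded order has $[u-v]_1+[\mathcal Lu-\mathcal Lv]_1\le\varepsilon$.*

*(c) For every tame $v$ there is $\varphi$ such that $\mathcal L_\varphi v$ is tame, $|\varphi(h_i)-1|\le\varepsilon$, and $[\mathcal L_\varphi v-\mathcal Lv]_1\le\varepsilon$. If $v$ has bounded order and every node has $O(1)$ neighbors, then $\varphi=1$ works and $\mathcal Lv$ has bounded order.*

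In particular, $u$, $\mathcal Lu$ and $\mathcal LS$ are nearly tame.

**Lemma 3.2 (Limit laws).** *Let $\varphi$ be continuous.*

*(a) If $F,F'$ are nearly tame, the variance of $\frac1n\sum_i\varphi(h_i)\partial_iF\,\partial_iF'$ tends to zero.*

*(b) If $v$ and $\mathcal L_\varphi v$ are nearly tame, then $(Z,\mathcal L_\varphi v/\sqrt n)$ is asymptotically Gaussian.*

**Proposition 3.3.** *On every regular sequence, under $\vartheta_0+\xi/\sqrt n$, the error $\sqrt n(\hat\vartheta_T-\vartheta_0)-\xi$ is asymptotically normal with mean zero and covariance*

$$\mathcal J_{n,T}^{-1}\Big(\int(1-e^{-T\lambda})^2d\rho_n\Big)\mathcal J_{n,T}^{-1}\ \preceq\ \mathcal J_{n,T}^{-1}.$$

*The error of the MPLE is asymptotically normal with mean zero and covariance $H_n^{-1}(\int\lambda^2d\rho_n)H_n^{-1}$.*

*Proof.* Work first under $\vartheta_0$. Up to a constant, the log-pseudolikelihood at $\vartheta_0+z/\sqrt n$ equals

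$$z^\top\mathcal LS/\sqrt n-z^\top\Gamma(S,S)z/2n+O(\|z\|^3/\sqrt n).$$

It is concave, so by Lemma 3.2(a) its maximizer is $H_n^{-1}\mathcal LS/\sqrt n+o_P(1)$.

With probability arbitrarily close to one, $\bar\vartheta$ is therefore one of $O(1)$ grid points within $O(n^{-1/2})$ of $\vartheta_0$. By a union bound, we may treat it as deterministic. Lemma 3.1(a), (2) and (3) give

$$\mathbb E\|\mathcal L(\bar u-u)\|^2=O\big(n\,[\bar u-u]_1\,[\mathcal L(\bar u-u)]_1\big)=O(\sqrt n).$$

Expanding $\tanh$ and using Lemma 3.2(a),

$$\bar{\mathcal L}\bar u=\mathcal L\bar u-\bar\Gamma(\bar u,S)(\bar\vartheta-\vartheta_0)+O(1),\qquad\bar\Gamma(\bar u,S)/n=\mathcal J_{n,T}+o_P(1).$$

Substituting in (4) yields $\sqrt n(\hat\vartheta_T-\vartheta_0)=\mathcal J_{n,T}^{-1}\mathcal Lu/\sqrt n+o_P(1)$.

By Lemma 3.2(b), the leading term of each estimator is jointly asymptotically Gaussian with $Z$. Its cross-covariance with $Z$ is the identity. The log-likelihood ratio of $\vartheta_0+\xi/\sqrt n$ is $\xi^\top Z-\frac12\xi^\top\mathcal I\xi+o(1)$, so Le Cam's third lemma finishes the proof. ∎

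### 3.2 Hiding the Slow Information (II)

Let $g$ be a tame $\mathbb R^p$-valued function with polynomial-size circuits. It will approximate $P_TS$. Put

$$G=\frac{g-\mathbb Eg}{\sqrt n},\qquad V_n=\operatorname{Cov}(Z-G),\qquad\gamma=\limsup_n\frac1n\mathbb E\sum_i\|\partial_ig\|^2 .$$

Assume that $(Z,G)$ is asymptotically Gaussian, and fix $\sigma>0$.

**A table of formulas.** Let

$$k=\lfloor n^{1/200}\rfloor,\qquad \omega=\lceil\sqrt{\log n}\rceil,\qquad \mathcal A=\omega^{-1}\mathbb Z^p\cap[-\omega,\omega]^p .$$

A *table* is an array of 3-CNF formulas $\Phi_{a,l}$ in $k$ variables, indexed by $a\in\mathcal A$ and $l\le k$. It has *tilt* $s\in\mathbb R^p$ if, in each row $a$, exactly $\lceil\sqrt k\,e^{-s^\top a}\rceil$ formulas have a unique solution and the rest have none. For fixed $s$, this count is $(1+o(1))\sqrt k\,e^{-s^\top a}\le k$, uniformly in $a$.

Consider a circuit whose inputs are an assignment and selector bits $b_{a,l}$. It accepts if exactly one selector equals one and the assignment satisfies the selected formula. After padding, it consists of AND and NOT gates and has $N=k^5$ wires.

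Following [Ros75], let $Q$ be the sum of these penalties:

- $b_1b_2-2b_1b_3-2b_2b_3+3b_3$ for each gate $b_3=b_1\wedge b_2$;
- $(b_1+b_2-1)^2$ for each gate $b_2=\neg b_1$;
- $1-b_{\rm out}$ for the output.

On $\{0,1\}^N$, the quadratic $Q$ vanishes at accepting computations and is at least one elsewhere.

**The new nodes.** For each wire $j$, add a group of $L$ nodes with average spin $\bar z_j$, where $L\sim n^{0.55}$ is odd. Let $\kappa>0$ solve $\kappa=\tanh2\kappa$. Set $\zeta_j=(1+\bar z_j/\kappa)/2$ and $\alpha=\sum_{a,l}a\,\zeta_{a,l}$, and define $r$ by

$$\beta_0\,r=L\sum_{j}(\bar z_j^2-\kappa^2)-N\,Q(\zeta)-\frac{\|G-\alpha\|^2}{2\sigma^2}.\tag{5}$$

The first term gives each group a firm majority, which stores one bit. The second makes the bits an accepting computation. The third makes the selected row a noisy reading of $G$.

Let $\nu$ be the Curie–Weiss law on one group, proportional to $e^{L\bar z^2}$. Define a law on $\{\pm1\}^n\times\mathcal A$ by

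$$\Pi_{s,\xi}(y,a)\ \propto\ \mu(y)\exp\Big(\xi^\top Z-s^\top a-\frac{\|G-a\|^2}{2\sigma^2}\Big).$$

The next three lemmas are proved in Appendix A.

**Lemma 3.4 (The sample).** *Uniformly over tables of tilt $s$, a sample at $\vartheta_0+\xi/\sqrt n$ is within total variation distance $o(1)$ of the following procedure.*

1. *Draw $(y,a)\sim\Pi_{s,\xi}$.*
2. *Select a uniformly random satisfiable formula in row $a$, and compute the wire values from its solution.*
3. *Draw the groups independently from $\nu$, conditioned on majorities that match the wire values.*

*Moreover, the log-moment generating function of $Z-a$ under $\Pi_{0,0}$ is $\frac12\xi^\top(V_n+\sigma^2\mathrm{Id})\xi+o(1)$.*

**Lemma 3.5 (The informations).** *For tables of tilt $s$, the new sequence is regular and $\tilde{\mathcal I}=\mathcal I$. With $\eta=\gamma(p/\sigma^2+\|s\|^2)/\beta_0^2$, the following hold.*

*(a) $\limsup_n\tilde{\mathbb E}\sum_{i\le n}(\partial_ir)^2\le\eta$.*

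*(b) $\limsup_n\|\tilde{\mathcal J}_{n,T}-\mathcal J_{n,T}\|\le C_T\sqrt\eta$, where $C_T$ increases with $T$ and otherwise depends only on $\mathcal M$.*

*(c) $\tilde{\mathcal J}_{n,T}\preceq V_n+\sigma^2\mathrm{Id}+o(1)$ for every $T$.*

**Lemma 3.6 (Hard formulas).** *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $c$. For infinitely many $k$, there are distributions $D_1$ on uniquely satisfiable and $D_0$ on unsatisfiable 3-CNF formulas in $k$ variables that no circuit of size $k^c$ distinguishes with advantage $k^{-2}$.*

The key step is to make the tilt equal to the local parameter.

**Proposition 3.7.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and $V_n+\sigma^2\mathrm{Id}\preceq\mathcal K+o(1)$. For every finite $\Xi$ and every efficient estimator, some sequence of tables with a fixed tilt in $\Xi$ gives risk at least $R_\Xi(\mathcal K^{-1})$.*

*Proof.* Take $n=k^{200}$ for the values of $k$ in Lemma 3.6, with $c$ large in terms of the estimator and the construction.

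Given $\xi\in\Xi$, draw a table of tilt $\xi$ as follows. In each row, choose the required number of positions uniformly at random. Fill them independently from $D_1$, and fill the others independently from $D_0$. Generate the sample by Lemma 3.4 with $s=\xi$, which changes the expected loss by $o(1)$. The selected position $l$ is uniform, the selected formula has law $D_1$, and these two are independent of each other and of $(y,a)$.

Condition on $(y,a,l)$, the satisfiable positions, the selected formula and its solution, and the spins of each group up to a common sign. The network, the wire values, the sample and the loss can then be computed from the unselected formulas by a randomized circuit of size $k^c$. This circuit needs no solution of an unselected formula.

Replace the unselected draws from $D_1$ by draws from $D_0$, one at a time. A distinguisher can accept with probability equal to the loss, and its other inputs and coins can be fixed by averaging. So each replacement changes the expected loss by at most $k^{-2}$. The total change is at most $|\mathcal A|/k=o(1)$.

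After the replacements, the estimator's input is generated from $(y,a)$ by a rule that does not involve $\xi$. We have thus obtained a randomized estimator in the experiment $(\Pi_{\xi,\xi})_\xi$, for which

$$\frac{d\Pi_{\xi,\xi}}{d\Pi_{0,0}}\ \propto\ e^{\xi^\top(Z-a)} .$$

By Lemmas 3.4 and 2.1, its maximal risk over $\Xi$ is at least $R_\Xi(\mathcal K^{-1})-o(1)$. By averaging, each of these $n$ has a $\xi\in\Xi$ and a table of tilt $\xi$ on which the original estimator has at least this expected loss. Some $\xi$ occurs infinitely often. For the remaining $n$, use any table of that tilt. ∎

**Putting it all together.**

*Proof of Theorem 3.1.* By Proposition 3.3, $\hat\vartheta_T$ has risk at most $R((\mathcal J_T-\varepsilon\,\mathrm{Id})^{-1})$ on every $\varepsilon$-neighbor, for small $\varepsilon$. Letting $\varepsilon\to0$ and then $T\to\infty$ gives the upper bound $R(\mathcal J^{-1})$.

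Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $\varepsilon>0$, a number $\sigma>0$ with $4\sigma^2\le\varepsilon$, and a finite set $\Xi$. Choose $T_0$ with $\|\mathcal J-\mathcal J_{T_0}\|\le\varepsilon/2$.

For a large $T_1$ and a small $\delta$, Lemma 3.1 at time $T_1$ provides a tame $\psi=\mathcal L_\varphi v$ with

$$[\psi-\mathcal Lu]_1\le\delta,\qquad\max_i\|\varphi(h_i)\partial_iv-\partial_iu\|_\infty\le\delta .$$

It has polynomial-size circuits, because $v$ has bounded order and $\varphi$ is explicit. Put $g=S-\psi$. By Lemma 3.2, $(Z,G)$ is asymptotically Gaussian. By (3), $\mathbb E\|\psi-\mathcal Lu\|^2=O(\delta^2n)$. Also $[g-P_{T_1}S]_1\le\delta$. Therefore

$$V_n\preceq\mathcal J+O(\delta)+o(1),\qquad\gamma=O\Big(\delta^2+\operatorname{tr}\!\int\lambda e^{-2T_1\lambda}d\rho\Big)=O(\delta^2+1/T_1),$$

with constants depending only on $\mathcal M$. Choose $T_1$ and $\delta$ so that $V_n\preceq\mathcal J+\sigma^2\mathrm{Id}$ eventually, and so that $\eta\le\varepsilon$ and $C_{T_0}\sqrt\eta\le\varepsilon/2$ for every tilt in $\Xi$.

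We claim that the resulting sequences are $\varepsilon$-neighbors. Lemma 3.5(a) and (b) give everything except the condition on $\tilde{\mathcal J}_{n,T}$ for $T>T_0$. For those $T$, monotonicity and Lemma 3.5(b) and (c) give, up to $o(1)$,

$$\mathcal J_T-\varepsilon\,\mathrm{Id}\preceq\tilde{\mathcal J}_{n,T_0}\preceq\tilde{\mathcal J}_{n,T}\preceq\mathcal J+2\sigma^2\mathrm{Id}\preceq\mathcal J_T+\varepsilon\,\mathrm{Id}.$$

By Proposition 3.7, every efficient estimator has risk at least $R_\Xi((\mathcal J+2\sigma^2\mathrm{Id})^{-1})$ on some $\varepsilon$-neighbor. Taking the supremum over $\Xi$ and letting $\sigma\to0$ gives $R(\mathcal J^{-1})$.

For the remaining claims, Lemma 2.1 gives the lower bound $R(\mathcal I^{-1})$ on $\mathcal M$ itself. Convergent moment generating functions converge locally uniformly with their derivatives. Hence, on any regular sequence, both the maximum likelihood estimator and

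$$\bar\vartheta+\operatorname{Cov}_{\bar\vartheta}(S)^{-1}(S-\mathbb E_{\bar\vartheta}S)$$

equal $\vartheta_0+(\mathcal I^{-1}Z+o_P(1))/\sqrt n$ and have risk $R(\mathcal I^{-1})$. With an $\mathsf{NP}$ oracle, witnesses of any $\mathsf{NP}$ relation can be sampled almost uniformly in polynomial time [JVV86]. After rounding the weights in (1) to large integers, this samples from $\mu_{\bar\vartheta}$ and estimates both moments to accuracy $1/n$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, circuits can replace the oracle. ∎

### 3.3 The Two Gaps

**Groups of different sizes.** Take no covariates. Put half the nodes in disjoint pairs and half in disjoint edges of size $m$, all with weight one. Since $\mathcal Ly_e=|e|(y_e-\tanh\beta_0)$,

$$\rho=\operatorname{sech}^2(\beta_0)\Big(\tfrac14\delta_2+\tfrac1{2m}\delta_m\Big).$$

Thus $\mathcal J=\mathcal I$ and $\Sigma_{\rm PL}=\frac{(m+2)^2}{8m}\mathcal J^{-1}$. Reweighting recovers the whole loss.

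**Groups that dislike fragile majorities.** Here none of the loss can be recovered.

**Corollary 3.8.** *Let $d=1$, $\theta_0=0$ and $\beta_0>1$, and let $\kappa_0>0$ solve $\kappa_0=\tanh\beta_0\kappa_0$. There is a class of network sequences, with edges of sizes two and three and satisfying the assumptions of [DDP20], with the following properties. On each sequence, the asymptotic variance for $\theta$ is $2$ for maximum likelihood and $2\cosh^2(\beta_0\kappa_0)$ for the MPLE. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient estimator of $\theta$ has smaller worst-case risk over the class than the MPLE.*

*Proof.* Put $(\frac12+o(1))n$ nodes in clubs of size $M$, a perfect square that tends to infinity with $M\le\log n$. Each club contributes $M^{-1}\sum_{i<j}y_iy_j$ to $f$, and its covariates are signs that sum to $\sqrt M$. The other nodes have zero covariates and, with at most two exceptions, form disjoint triples of weight one.

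The components are independent and have size at most $\log n$. The Efron–Stein inequality gives Assumption 2.3(a). A third-order expansion of the log-moment generating function shows that tame sums over components, centered and divided by $\sqrt n$, are asymptotically Gaussian whenever their covariance is bounded.

Within one club, write $\sum x_iy_i=U+U'$, where $U'=M^{-1/2}\sum y_i$. The coefficients of $U$ sum to zero. By exchangeability and the tail bound (9) below,

$$\operatorname{Var}U/M\to1-\kappa_0^2,\qquad\operatorname{Var}U'/M\to\kappa_0^2,\qquad\operatorname{Cov}(U,U')=0.$$

The fields $h_i$ in a club differ by $O(1/M)$, so $\mathcal LU=U+O(1)$. Also $\Gamma(U',U')\le1$. Hence

$$\rho_{\theta\theta}=\tfrac12\kappa_0^2\,\delta_0+\tfrac12(1-\kappa_0^2)\,\delta_1 .$$

The off-diagonal entry of $\rho_n$ vanishes, because flipping a whole club preserves its law. The $\beta\beta$ entry has bounded mass by (9), so it converges if $M$ moves slowly along a suitable subsequence of squares. The triples supply curvature in $\beta$. The sequence is therefore regular, and the two variances follow from $1-\kappa_0^2=\operatorname{sech}^2(\beta_0\kappa_0)$.

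Apply (5) with $g=(\sum_{\rm clubs}U',\,0)$, and let the class consist of the resulting sequences for all $\sigma$, tilts and tables. Here $\gamma=0$, so by Lemma 3.5 they all have the same $\rho$, and hence the same two variances. The limit of $V_n$ is diagonal with first entry $(1-\kappa_0^2)/2$. Proposition 3.7 with $\sigma\to0$ gives the optimality of the MPLE.

It remains to remove edges of size one, which [DDP20] exclude. Since $\mathbb Eg=0$ and $\mathcal A$ is symmetric, they arise only from $Q$. Add one more Curie–Weiss group, and multiply the linear terms of $Q(\zeta)$ by $(\bar z_0^2-1/L)/\kappa^2$. This factor is a homogeneous quadratic in the new spins. It equals $1+O(n^{-0.2})$ outside the first region in the proof of Lemma 3.4, so the estimates are unchanged. Finally, the triples give top-order weight $\Omega(n)$, and the projection matrix of [DDP20] has absolute row sums at most two. ∎

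## 4 Conclusion

For one sample from a regular network, the Cramér–Rao bound for polynomial time is obtained by deleting the atom at zero from the spectral measure of the sufficient statistic. Some questions remain.

- Can the hard neighbors of a dense network be taken to have bounded order?
- What is $\mathcal J$ for sparse random hypergraphs at low temperature? Is it also the barrier on average over such hypergraphs?
- What replaces $\mathcal J$ when Assumption 2.3 fails, or when $d$ grows with $n$?

## A Missing Proofs

We first record a closure property. The norm $|\cdot|_q$ is submultiplicative, and

$$|\partial_j(FF')|_q\le|\partial_jF|_q|F'|_q+|F|_q|\partial_jF'|_q,\qquad\sum_i|\partial_i\partial_jF|_q\le|\partial_jF|_{q+1}.$$

If $\varphi$ is entire, its power series gives $|\varphi(h_i)|_q=O(1)$ and $|\partial_j\varphi(h_i)|_q=O(|\partial_i\partial_jf|_q)$. Hence, for tame $F$ and $F'$,

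$$\sum_i\varphi(h_i)\,\partial_iF\,\partial_iF'\quad\text{and}\quad\sum_iy_i\,\varphi(h_i)\,\partial_iF\quad\text{are tame.}\tag{6}$$

### Proof of Lemma 3.1

The derivative estimates and the backward exploration below adapt standard tools for particle systems [Lig85].

**(a)** Consider more generally a generator $\sum_i(y_i-\tau_i)\partial_i$ with $\tau_i=\varphi_i(\partial_if')$. Here $f'$ is tame, and the $\varphi_i$ take values in $[-1,1]$ and have two uniformly bounded derivatives. The matrix $\|\partial_j\tau_i\|_\infty$ has bounded row and column sums. Moreover,

$$\sum_{i,l}\|\partial_l\partial_j\tau_i\|_\infty\le C\sum_{i,l}\big(\|\partial_i\partial_j\partial_lf'\|_\infty+\|\partial_i\partial_jf'\|_\infty\|\partial_i\partial_lf'\|_\infty\big)=O(1).$$

The product rule gives

$$\partial_j\mathcal LF=(\mathcal L+1)\partial_jF-\sum_i(\partial_j\tau_i)(\partial_iF)^{(j)},$$

and the last sum is $O([F]_1)$. Differentiating again for $l\neq j$,

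$$\partial_l\partial_j\mathcal LF=(\mathcal L+2)\partial_l\partial_jF-\sum_i(\partial_l\tau_i)(\partial_i\partial_jF)^{(l)}-\sum_i\partial_l\big((\partial_j\tau_i)(\partial_iF)^{(j)}\big).$$

Summed over $l$, the sup norms of the last two terms are $O([F]_1+[F]_2)$. Since $P_t$ contracts the sup norm, Duhamel's formula and Gronwall's inequality give

$$[P_tF]_1\le e^{Ct}[F]_1,\qquad[P_tF]_2\le e^{Ct}([F]_1+[F]_2).\tag{7}$$

For two such generators, $P'_t-P_t=\int_0^tP'_{t-t'}(\mathcal L-\mathcal L')P_{t'}\,dt'$. Let $\Delta$ be as in (2), with $\delta_i=\tau_i-\tau_i'$. Then

$$[P'_tS-P_tS]_1=O(\Delta)\qquad(t\le T).\tag{8}$$

Changing the parameter gives $\Delta=O(\|\bar\vartheta-\vartheta_0\|)$. Integrating (7) and (8) over $t$ proves (a).

**(b)** Let $D$ bound $\sum_{e\ni i}|w_e|$. Obtain $f'$ and $S'$ by deleting all edges larger than $m$. Let $\varphi_i$ be the degree-$m$ Bernstein polynomial of $z\mapsto\tanh(\theta_0^\top x_i+\beta_0z)$ on $[-D,D]$. These polynomials take values in $[-1,1]$ and have two uniformly bounded derivatives. They converge in $C^1$, uniformly in $i$, as $m\to\infty$.

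By tameness, $[f-f']_1+[f-f']_2\to0$ uniformly in $n$, so $\Delta\to0$. Put $u'=\int_0^TP'_tS'\,dt$. Then

$$\mathcal Lu-\mathcal Lu'=(S-P_TS)-(S'-P'_TS')-(\mathcal L-\mathcal L')u'.$$

By (2), (7) and (8), we can fix $m$ so that $[u-u']_1+[\mathcal Lu-\mathcal Lu']_1\le\varepsilon/2$.

An update of node $i$ in the primed dynamics can be carried out as follows. Draw $m$ independent signs. For each, choose an edge $e\ni i$ of $f'$ with probability $|w_e|/D$ and read $\operatorname{sgn}(w_e)y_{e\setminus i}$. With the remaining probability, toss a fair coin. If the signs have average $z$, resample $y_i$ with mean $\tanh(\theta_0^\top x_i+\beta_0Dz)$.

This reads at most $m^2$ nodes, chosen independently of the configuration. If $c_{ij}$ is the probability of reading $j$, then $\sum_ic_{ij}\le m^2$.

Tracing the updates backwards gives $P'_ty_e=\mathbb EB_{e,t}(y)$, where $B_{e,t}$ is a random $\pm1$-valued function of the coordinates in a random set $U_{e,t}$. This set starts at $e$, and each member is replaced at rate one by the nodes it reads. For this set-valued chain, the drift of $\phi_j(U)=|U|^2\mathbf 1\{j\in U\}$ is at most

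$$\mathbf 1\{j\in U\}\,|U|\big((|U|+m^2)^2-|U|^2\big)+\sum_{i\in U}c_{ij}(|U|+m^2)^2\le C\phi_j(U)+C\sum_ic_{ij}\phi_i(U).$$

Gronwall's inequality yields $\max_j\sum_e|\hat S'_e|\,\mathbb E\phi_j(U_{e,t})=O(1)$ for $t\le T$. Now set

$$v=\int_0^T\sum_e\hat S'_e\ \mathbb E\big[B_{e,t}\mathbf 1\{|U_{e,t}|\le K\}\big]\,dt .$$

This has order at most $K$. It is tame, because a sign-valued function of $K$ bits has coefficients of total size at most $2^K$. The same moment bound gives $[u'-v]_1+[u'-v]_2=O(1/K)$. By (2), also $[\mathcal L(u'-v)]_1=O(1/K)$. Take $K$ large.

**(c)** Take $\varphi=\pi\cdot\cosh$, where $\pi$ is a polynomial close to $\operatorname{sech}$ in $C^1$ on an interval containing all values of the $h_i$. Then

$$\mathcal L_\varphi v=\sum_i(y_i\cosh h_i-\sinh h_i)\,\pi(h_i)\,\partial_iv$$

is tame by (6), and is close to $\mathcal Lv$ by (2). If every node has $O(1)$ neighbors, each $\tanh h_i$ involves $O(1)$ variables and each variable occurs in $O(1)$ of them. Then $\mathcal Lv$ itself is tame and has bounded order. ∎

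### Proof of Lemma 3.2

**(a)** Replacing $\varphi$ by a polynomial and $F,F'$ by tame functions changes the average uniformly by an arbitrarily small amount. Now apply (6) and Assumption 2.3(a).

**(b)** Fix vectors $c,c'$. Put $\psi=c^\top\mathcal L_\varphi v/\sqrt n$, $Y_s=s\psi+c'^\top Z$ and $\Lambda(s)=\log\mathbb Ee^{Y_s}$. Since $[Y_s]_1=O(n^{-1/2})$, we have $\partial_ie^{Y_s}=e^{Y_s}(\partial_iY_s+O(1/n))$. By (3),

$$\Lambda'(s)=\frac{\mathbb E[e^{Y_s}A_s]}{\mathbb Ee^{Y_s}}+O(n^{-1/2}),\qquad A_s=\frac1{\sqrt n}\sum_i\operatorname{sech}^2(h_i)\varphi(h_i)\,(c^\top\partial_iv)\,\partial_iY_s .$$

The variable $A_s$ is bounded and $\Lambda(0)=O(1)$, so $\Lambda$ is bounded on $[0,1]$. Applying this to $2c,2c'$ shows that $e^{Y_s}$ is bounded in $L^2$. Also $\mathbb Ee^{Y_s}\ge1$. Part (a), Cauchy–Schwarz and (3) now give

$$\Lambda'(s)=\mathbb EA_s+o(1)=\operatorname{Cov}(\psi,Y_s)+o(1).$$

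Integrate over $[0,1]$ and use Assumption 2.3(b) at $s=0$. ∎

### Proof of Lemma 3.4

We use the standard Curie–Weiss bound, a consequence of Stirling's formula. Fix $b>1$, and let $\kappa_b>0$ solve $\kappa_b=\tanh b\kappa_b$. Under the law proportional to $e^{bL\bar z^2/2}$ on $L$ spins,

$$\Pr\big[\,\big||\bar z|-\kappa_b\big|>\delta\,\big]\le Ce^{-cL\delta^2}.\tag{9}$$

Pass to a subsequence with $(Z,G)\Rightarrow(Z_*,G_*)$. Let $a_*$ be $G_*$ plus independent $N(0,\sigma^2\mathrm{Id})$ noise. For continuous $\Psi$ of at most exponential growth and any $c_n\to1$,

$$\frac1{(2\pi\sigma^2)^{p/2}\omega^p}\,\mathbb E\sum_{a\in\mathcal A}\Psi(Z,G,a)\,e^{-c_n\|G-a\|^2/2\sigma^2}\ \longrightarrow\ \mathbb E\Psi(Z_*,G_*,a_*).\tag{10}$$

Indeed, the Riemann sums converge locally uniformly in $(Z,G)$. They are bounded by $Ce^{C(\|Z\|+\|G\|)}$, which is uniformly integrable. Taking $\Psi=e^{\xi^\top(Z-a)}$ proves the last claim of the lemma.

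Put $\tau=\xi_p/(\beta_0\sqrt n)$. Relative to $\mu\otimes\nu^{\otimes N}$, the sample has unnormalized density

$$\exp\Big(\xi^\top Z+\tau L\sum_j(\bar z_j^2-\kappa^2)-(1+\tau)\Big(NQ(\zeta)+\frac{\|G-\alpha\|^2}{2\sigma^2}\Big)\Big).$$

Let $b\in\{0,1\}^N$ record the majorities. Under $\nu^{\otimes N}$ it is uniform and independent of the $|\bar z_j|$. Recall that $N\le n^{0.025}$. We split the configurations into three regions.

1. *Some group has $\big||\bar z_j|-\kappa\big|>n^{-0.2}$.* By (9), this has reference probability at most $CNe^{-cn^{0.15}}$. The density is at most $e^{\xi^\top Z+O(n^{0.075})}$.

2. *No group does, and $Q(b)\ge1$.* Here $NQ(\zeta)=NQ(b)+O(N^2n^{-0.2})$, and $\tau L\sum_j(\bar z_j^2-\kappa^2)=o(1)$. The density is at most $e^{\xi^\top Z-N+o(1)}$.

3. *No group does, and $Q(b)=0$.* Then $b$ selects a satisfiable formula in some row $a$, and $\alpha=a+O(N\omega n^{-0.2})$. The density lies between two expressions of the form $\exp(\xi^\top Z-c_n\|G-a\|^2/2\sigma^2+o(1))$ with $c_n\to1$.

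Row $a$ has $(1+o(1))\sqrt k\,e^{-s^\top a}$ accepting computations. By (10), the third region has mass $\Omega(2^{-N})$, so the other two have probability $O((2/e)^N)$. Again by (10), the upper and lower bounds in the third region have asymptotically equal integrals. This gives the total variation bound. None of the estimates depends on the table. ∎

### Proof of Lemma 3.5

The first two regions above have superpolynomially small probability, so they do not affect the moments below. With (10), we obtain four facts at $\vartheta_0$.

- **(F1)** $(Z,G,\alpha)$ converges, with all moments, to the law of $(Z_*,G_*,a_*)$ reweighted by $e^{-s^\top a_*}$. This law is Gaussian with the same covariance, and under it $a_*-G_*$ has mean $-\sigma^2s$.
- **(F2)** $\tilde{\mathbb E}r^2=o(n)$, since $|r|=O(NLn^{-0.2}+\|G-\alpha\|^2)$ in the third region.
- **(F3)** An event about $y$ of $\mu$-probability $o(1)$ has $\tilde\mu$-probability $o(1)$. This is because the $y$-marginal of $\Pi_{s,0}$ has density at most $Ce^{C\|G\|}$ relative to $\mu$.
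- **(F4)** $\log\tilde{\mathbb E}e^{\xi^\top(\tilde S-\mathbb ES)/\sqrt n}\to\frac12\xi^\top\mathcal I\xi-\xi^\top\operatorname{Cov}(Z_*,G_*)s$. The expectation is the ratio of the total masses at $\xi$ and at $0$.

After recentering, (F4) gives Assumption 2.3(b) with $\tilde{\mathcal I}=\mathcal I$. Fixing the $o(n)$ new spins changes a tame function by $o(n)$, so (F3) gives Assumption 2.3(a).

For Assumption 2.1, note that $|G-\alpha|_q=O(\sqrt n)$. Its derivative has norm $O(n^{-1/2})$ at an original node and $O(\omega/L)$ at a new node. The first two terms of (5) have derivatives of norm $O(1)$ and $O(N^2/L)$. Thus $r$ is tame. It has bounded order if $g$ does.

**(a)** For $i\le n$,

$$|\partial_ir|\le\frac{\big(\|G-\alpha\|+O(n^{-1/2})\big)\|\partial_ig\|}{|\beta_0|\sigma^2\sqrt n}.$$

The average $\frac1n\sum_i\|\partial_ig\|^2$ is bounded. By Lemma 3.2(a) and (F3), it is at most $\gamma+o_P(1)$. By (F1), $\tilde{\mathbb E}\|G-\alpha\|^2\to p\sigma^2+\sigma^4\|s\|^2$, with uniform integrability. This proves (a).

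It follows that $\tilde{\mathbb E}\sum_{i\le n}|\partial_ir|=O(\sqrt n)$. With Lemma 3.2(a) and (F3), this gives

$$\tilde H_n\succeq H_n-o(1),\qquad\tilde{\mathbb E}\tilde\Gamma(u,S)/n=\mathcal J_{n,T}+o(1).\tag{11}$$

The first relation is Assumption 2.2, so the new sequence is regular.

**(b)** For a function $F$ of the original nodes,

$$(\tilde{\mathcal L}-\mathcal L)F=\sum_{i\le n}(\tanh h_i-\tanh\tilde h_i)\,\partial_iF .$$

By (a), its norm in $L^2(\tilde\mu)$ is at most $|\beta_0|[F]_1\sqrt{n(\eta+o(1))}$. Apply this to $P_tS$ in Duhamel's formula, and also to $u$. Since $\tilde P_t$ contracts $L^2(\tilde\mu)$, (7) yields

$$\|S-\tilde P_TS-\tilde{\mathcal L}u\|_{L^2(\tilde\mu)}\le C_T\sqrt{n(\eta+o(1))}.$$

By (F1), $\widetilde{\operatorname{Cov}}(S)/n\to\mathcal I$. Using (F2) and then (3),

$$\tilde{\mathcal J}_{n,T}=\tfrac1n\widetilde{\operatorname{Cov}}(S-\tilde P_TS,\,S)+o(1)=\tfrac1n\tilde{\mathbb E}\tilde\Gamma(u,S)+O(C_T\sqrt\eta)+o(1).$$

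Now apply (11).

**(c)** The quantity $\tilde{\mathbb E}[F(F-\tilde P_TF)]$ is the square of a seminorm. By the spectral theorem, it is at most $\widetilde{\operatorname{Var}}F$ and at most $T\,\tilde{\mathbb E}\tilde\Gamma(F,F)$. Up to a constant,

$$\tilde S/\sqrt n=(Z-\alpha)+\alpha+(0,r/\sqrt n).$$

The first term has covariance $V_n+\sigma^2\mathrm{Id}+o(1)$ by (F1). The second has $\tilde\Gamma(\alpha,\alpha)=O(N\omega^2/L)=o(1)$. The third is negligible by (F2). The triangle inequality in each direction proves (c). ∎

### Proof of Lemma 3.6

We use the minimax argument of [LY94, Imp95]. Suppose the claim fails for all large $k$. One player chooses a uniquely satisfiable formula $\Phi_1$ and an unsatisfiable formula $\Phi_0$. The other chooses a circuit $C$ of size $k^c+1$ and receives $C(\Phi_1)-C(\Phi_0)$. By supposition, this game has value at least $k^{-2}$.

Hence, for some distribution on circuits, the acceptance probability of every $\Phi_1$ exceeds that of every $\Phi_0$ by $k^{-2}$. There are $2^{O(k^3)}$ formulas. By Hoeffding's inequality, a threshold of $O(k^7)$ sampled circuits separates the two classes exactly.

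The Valiant–Vazirani reduction [VV86] preserves unsatisfiability. With inverse polynomial probability, it maps a satisfiable formula to a uniquely satisfiable one, which we may take to be a 3-CNF. Repeating it and fixing the randomness gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction. ∎

## B The Algorithm

**Input:** the network, the sample $y$, and a time $T$.

1. Compute the MPLE over the known ball by projected gradient ascent, as in [DDP20]. Round it to $\bar\vartheta\in n^{-1/2}\mathbb Z^p$, and put $\bar h_i=\bar\vartheta^\top\partial_iS(y)$.
2. For each node $i$ and each sign, make $n^5$ independent runs of Glauber dynamics at $\bar\vartheta$. Start each run from $y$ with $y_i$ set to that sign, and stop it at a uniform time in $[0,T]$. Let $S_i^\pm$ be the average final value of $S$, and put $b_i=T(S_i^+-S_i^-)/2$.
3. Return the following, or $\bar\vartheta$ if the matrix is singular:

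$$\bar\vartheta+\Big(\sum_i\operatorname{sech}^2(\bar h_i)\,b_i\,(\partial_iS)^\top\Big)^{-1}\sum_i(y_i-\tanh\bar h_i)\,b_i .$$

The range of $S$ has diameter $O(n)$. By Hoeffding's inequality, $\max_i\|b_i-\partial_i\bar u(y)\|\le1/n$ with probability $1-o(1)$. The output therefore differs from (4) by $O_P(1/n)$, and Proposition 3.3 applies to it. Each run can be cut off after $2nT$ updates, with exponentially small error, so the running time is polynomial.
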